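# Sharp Limits on Sparsity in Operator Norm Balls about a White Gaussian Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashlak and Kong estimate a sparse covariance matrix by searching an operator norm ball about the empirical estimate, and they carry out the search by thresholding. We determine how far any search that retains the empirical diagonal can go when the data are $n=O(d)$ standard Gaussian vectors in $\mathbb R^d$. For $d^\varepsilon\le\kappa\le nd^{-\varepsilon}$, we find, with its exact constant, the amount by which $\kappa$ off-diagonal entries per row can reduce the distance to the empirical estimate. When $d\asymp n$, this amount is proportional to $\{(\kappa/d)\log(d/\kappa)\}^{2/5}$. A randomized construction comes arbitrarily close to the limit, while every generalized thresholding estimator falls short by a power of $d$. We also give a nonasymptotic lower bound on the false positive rate of every member of the ball, valid for all spherically symmetric data. Lastly, for $d\asymp n$ and $1/5<\beta<1/2$, we construct Gaussian examples with non-zero covariances $n^{-\beta}$ in which thresholding recovers the support but the sparsest member of the ball fails at every radius.

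## 1 Introduction

When the dimension $d$ is comparable to or larger than the sample size $n$, the empirical covariance matrix is far from the truth in operator norm, and some structure has to be assumed. A common assumption is that most pairs of variables are uncorrelated. The standard estimators then threshold the empirical entries (Bickel and Levina, 2008; Rothman et al., 2009; Cai and Liu, 2011).

Kashlak and Kong (2017) proposed a geometric framework for this problem, later adapted to precision matrices by Kashlak (2019). A target false positive rate is converted into the radius of an operator norm ball about the empirical estimate, and the ball is searched for its sparsest member. Their algorithm searches along the thresholding path, so that "sparsest" means having the largest threshold. The ball contains many other matrices, which raises three questions.

i. How small can the ball be and still contain a matrix of a given sparsity?

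ii. How far is thresholding from this limit?

iii. Would the truly sparsest member be better at recovering the support?

In this article, we address these questions for Gaussian data. Suppose that $d\asymp n$ and that the true covariance is the identity. Take the smallest ball containing the empirical diagonal matrix, and reduce its radius by $\Delta=d^{-\beta}$ with $0<\beta<2/5$. Among the members that retain the empirical diagonal, the smallest false positive rate is then of order $\Delta^{5/2}/\log d$. Thresholding needs at least order $\Delta^{7/4}/\log d$. The additional sparsity comes from fitting the noise, and in our examples it prevents support recovery.

Section 2 gives the smallest radius, a procedure that nearly attains it, and the comparison with thresholding. Section 3 concerns the false positive rate, and Section 4 concerns support recovery.

### 1.1 Notation and Definitions

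Let $X_1,\ldots,X_n\in\mathbb R^d$ be iid with mean zero and covariance $\Sigma$. The empirical estimate $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ has entries $\hat\sigma_{ij}$, eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$ and diagonal part $\hat\Sigma^{\rm diag}$. For Gaussian data, subtracting the sample mean replaces $n$ by $n-1$ and rescales the matrix, which affects none of our statements. We put $\gamma=d/n$ and $\lambda_+=(1+\sqrt\gamma)^2$.

The operator norm is $\|\cdot\|$, the Hilbert–Schmidt norm is $\|\cdot\|_2$ with inner product $\langle\cdot,\cdot\rangle$, and the Euclidean norm is $|\cdot|$. "With high probability" means with probability tending to one as $d\to\infty$. The constants $c,C>0$ may change between lines.

**Definition 1 (Balls and radii).** Let $\mathcal B(r)$ be the set of symmetric matrices $\Pi=(\pi_{ij})$ with $\pi_{ii}=\hat\sigma_{ii}$ for all $i$ and $\|\Pi-\hat\Sigma\|\le r$. Let $\mathcal S_\kappa$ be the set of symmetric matrices with zero diagonal and at most $\kappa$ non-zero entries in each row. Define
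$$r_\kappa=\min_{S\in\mathcal S_\kappa}\|\hat\Sigma-\hat\Sigma^{\rm diag}-S\|.$$

Thus $r_0$ is the radius at which the empirical diagonal matrix enters the ball. We retain the diagonal, as the hard thresholding step of Kashlak and Kong does.

**Definition 2 (False positive rate).** The false positive rate $\rho(\Pi)$ is the number of pairs $i<j$ with $\pi_{ij}\ne0$ and $\sigma_{ij}=0$, divided by $d(d-1)/2$.

### 1.2 Main contributions and connections to past work

The main result is Theorem 1, which determines $r_0-r_\kappa$ up to a factor $1+o(1)$ for standard Gaussian data and polynomial sparsity below the sample size. To our knowledge, even the order of this quantity was not known. Theorem 2 is the nonasymptotic bound on false positives, and Theorem 3 gives the support recovery examples.

The closest literature is on entrywise sparsification in operator norm (Achlioptas and McSherry, 2007; Arora et al., 2006; Braverman et al., 2021). Applied to $\hat\Sigma$, these guarantees call for at least order $n$ entries per row, so they do not reach our range. The lower bound of Braverman et al. concerns a specially designed matrix. Rebrova and Vershynin (2018) and Jain et al. (2020) restore the correct order of the norm of a heavy-tailed matrix by zeroing a small submatrix. Fan and Montanari (2019) find the limiting norm under a fixed smooth odd entrywise rule, without optimizing over supports.

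The exponent $2/5$ has appeared in the physics of spin glasses with many components, where a Wigner matrix is perturbed along its diagonal (Hastings, 2000; Aspelmeier and Moore, 2004). See also the recent preprint arXiv:2612.48601 on random semidefinite programs. The diagonal problem is convex and its support is fixed. Here the support is chosen from $\exp\{\Theta(\kappa d\log d)\}$ possibilities after seeing the data, which makes the problem nonconvex and changes the order of the answer.

Several tools are borrowed. The covering argument is Maurey's empirical method, with randomized rounding as in Arora et al. (2006). The use of Pisier's inequality for an entrywise function of a Gram matrix follows Fan and Montanari (2019). The sampling noise is controlled by an inequality of Brailovskaya and van Handel (2024).

## 2 Searching the Ball

In this section, $X_i\sim\mathcal N(0,I_d)$ and, for a fixed $\varepsilon\in(0,1)$,
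$$n\le d/\varepsilon,\qquad d^\varepsilon\le\kappa\le nd^{-\varepsilon}.\tag{1}$$
This allows $d$ to be an arbitrarily large power of $n$. Constants may depend on $\varepsilon$.

### 2.1 The smallest radius

Put
$$q=2\kappa\log(d/\kappa),\qquad x=(1+\sqrt\gamma)^3\,q/d.$$
With $\mu_{\rm sc}$ the semicircle law on $[-2,2]$, define
$$J(v)=\int(\zeta-2+v)_+^2\,\mu_{\rm sc}(d\zeta),\qquad \Psi(x)=\max_{v\ge0}\{v-J(v)/x\}.$$

**Theorem 1.** *For standard Gaussian data satisfying (1),*
$$\frac{r_0-r_\kappa}{\sqrt\gamma\,\Psi(x)}\longrightarrow1\quad\text{in probability.}$$

**Remark 1.** We have $J(v)\sim16v^{7/2}/(105\pi)$ as $v\to0$, and $J(v)=(v-2)^2+1$ for $v\ge4$. Hence $\Psi(x)\sim\frac57(15\pi x/8)^{2/5}$ as $x\to0$, and $\Psi(x)=2+x/4-1/x$ for $x\ge4$. If $\kappa\log d\ll n^{3/2}d^{-1/2}$, which always holds under (1) when $d\asymp n$, then
$$r_0-r_\kappa\sim\frac57\sqrt\gamma\,(1+\sqrt\gamma)^{6/5}\left(\frac{15\pi}{4}\,\frac\kappa d\log\frac d\kappa\right)^{2/5}.$$
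If instead $\kappa\log d\gg n^{3/2}d^{-1/2}$, then $r_0-r_\kappa\sim d\kappa\log(d/\kappa)/(2n^2)$.

### 2.2 A nearly optimal search

The following heuristic for $d\asymp n$ motivates the procedure. To lower the top of the spectrum by $\Delta$, it suffices to subtract the part of $\hat\Sigma$ lying above $\lambda_+-\Delta$. This part has squared Hilbert–Schmidt norm of order $d\Delta^{7/2}$. Sparsifying it to density $\rho$ adds noise, which raises the edge again by about $\Delta^{7/2}/\{\rho\log(1/\rho)\}$. The two effects balance when $\Delta^{5/2}\asymp\rho\log(1/\rho)$.

Let $v$ solve $J'(v)=x$, and put $\theta=\sqrt\gamma\,v/\lambda_+$ and $t=1-\theta$. Fix $0<\alpha<\varepsilon/10$.

i. Put $a_k=\lambda_k/\lambda_+$, and let $h$ be the number of $a_k$ exceeding $1-d^{-\alpha/2}$. Let $V\in\mathbb R^{d\times h}$ hold the corresponding eigenvectors with independent random signs. Let $y$ be the diagonal matrix with entries $y_k=(a_k-t)_+$.

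ii. Draw an $h\times h$ upper triangular matrix $R$ with independent entries, $R_{kk}\sim\chi_{d-k+1}$ and $R_{kl}\sim\mathcal N(0,1)$ for $k<l$. Let $\xi_1,\ldots,\xi_d$ be the rows of $\Gamma=VR$, and compute $Z_{ij}=\xi_i^\top y\,\xi_j/\|y\|_2$.

iii. With $Z\sim\mathcal N(0,1)$, choose $\tau$ such that $\mathbb P(|Z|>\tau)=\kappa d^{\alpha-1}$. Put $f(z)=\operatorname{sign}(z)\min\{(|z|-\tau)_+,1\}$ and
$$m=\mathbb E|f(Z)|,\qquad m'=\mathbb Ef'(Z),\qquad p=\frac{(1-\alpha)\kappa}{dm},\qquad b=\frac{\|y\|_2}{pdm'}.$$

iv. Independently for $i<j$, set $S_{ij}=S_{ji}=b\operatorname{sign}(Z_{ij})$ with probability $p|f(Z_{ij})|$. Set all other entries to zero, and return $\hat\Sigma^{\rm sp}=\hat\Sigma^{\rm diag}+\lambda_+S$.

**Proposition 1.** *Under the assumptions of Theorem 1, with high probability $S\in\mathcal S_{\kappa-1}$ and*
$$r_0-\|\hat\Sigma-\hat\Sigma^{\rm sp}\|\ge(1-C\alpha)\sqrt\gamma\,\Psi(x),$$
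*where $C$ depends only on $\varepsilon$.*

**Remark 2 (Positive definiteness).** The proof shows that $\|S\|\to0$ in probability. When $d\asymp n$, the matrix $\hat\Sigma^{\rm sp}$ is therefore positive definite with high probability. In that regime, Theorem 1 is unchanged if the search is restricted to positive definite matrices.

### 2.3 Thresholding within the ball

A generalized thresholding operator in the sense of Rothman et al. (2009) never increases the magnitude of an entry. This property alone keeps it far from the limit in Theorem 1, however the retained entries are selected.

**Proposition 2.** *Under the assumptions of Theorem 1, the following holds with high probability. Every symmetric $\Pi$ with $\pi_{ii}=\hat\sigma_{ii}$, with $|\pi_{ij}|\le|\hat\sigma_{ij}|$, and with at most $\kappa d$ non-zero off-diagonal entries satisfies*
$$r_0-\|\hat\Sigma-\Pi\|\le C\sqrt\gamma\left\{(q/n)^{4/7}+(n^{-1}\log d)^{1/2}\right\}.$$

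Since $\Psi(x)\ge c(q/n)^{2/5}$, this is smaller than $r_0-r_\kappa$ by a power of $d$ throughout the range (1).

## 3 Bounding the False Positive Rate

Theorem 1 constrains every row, whereas the false positive rate constrains only the total number of entries. For the total, we have a finite sample bound in terms of observable quantities. It applies to all spherically symmetric data, including the multivariate Laplace law considered by Kashlak and Kong when its covariance is the identity.

**Theorem 2.** *Let $d\ge2$ and $n\ge1$, and let the $X_i$ be spherically symmetric. With probability at least $1-1/d$, simultaneously for all $r>0$ and all $\Pi\in\mathcal B(r)$,*
$$\rho(\Pi)\ge\frac1{6d\log d}\sum_{k=1}^d\log_+\!\left(\frac{\lambda_k}{r+\max_i\hat\sigma_{ii}}\right)-\frac2{d^2}.$$

**Corollary 1.** *Let the data be standard Gaussian with $d\asymp n$, and let $\Delta=d^{-\beta}$ for a fixed $\beta\in(0,2/5)$. With high probability,*
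$$c\,\frac{\Delta^{5/2}}{\log d}\le\min_{\Pi\in\mathcal B(r_0-\Delta)}\rho(\Pi)\le C\,\frac{\Delta^{5/2}}{\log d},$$
*and every member of this ball obtained by generalized thresholding of the off-diagonal entries has $\rho(\Pi)\ge c\Delta^{7/4}/\log d$.*

**Remark 3.** We obtain the exact constant for row sparsity, but only the order for the false positive rate. The exponent $7/4$ covers every rule that shrinks entries, and we do not claim that thresholding attains it.

## 4 Support Recovery

One might hope that a better search gives a better estimate of the support. The next result shows that the exact search can fail when the signal is polynomially larger than thresholding requires.

**Theorem 3.** *Let $d\asymp n$, and fix $\beta\in(1/5,1/2)$ and $0<\nu<\beta-1/5$. Let $M$ be the adjacency matrix of any $\kappa$-regular graph on $d$ vertices with $\kappa\asymp d^\nu$. Let $X_i\sim\mathcal N(0,\Sigma)$, where $\Sigma=I_d+\delta M$ and $\delta=n^{-\beta}$. With high probability:*

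i. *hard thresholding at $\delta/2$ recovers the support of $\Sigma$;*

ii. *every ball $\mathcal B(r)$ that contains a matrix with the support of $\Sigma$ also contains a matrix with at most $\kappa-1$ non-zero off-diagonal entries in each row.*

**Remark 4.** No radius, even one chosen with knowledge of $\Sigma$, gives the sparsest member the correct support. This is so whether entries are counted by row or in total. The examples are strongly log concave and lie in the class $\mathcal U(\kappa+1,\delta)$ of Kashlak and Kong. Thus, restricting the search to the thresholding path matters statistically as well as computationally. We do not claim that the exponent $1/5$ is optimal.

## 5 Supplementary Material

Appendix A contains the proofs. Appendix B states the published results that they use, labelled B.1 to B.6.

## Appendix A Proofs

### A.1 Preliminaries

In Sections A.1 to A.3, the data are standard Gaussian and (1) holds. Put
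$$A=\hat\Sigma/\lambda_+,\qquad g=1+\gamma^{-1/2},\qquad s_*^2=\frac{\sqrt\gamma\,J(v)}{g\lambda_+x},\qquad z_*=t+gs_*^2.$$
Then $g\asymp1$ and $\lambda_+(1-z_*)=\sqrt\gamma\,\Psi(x)$. We have $J'(v)\asymp\min(v^{5/2},v)$ and $cvJ'(v)\le J(v)\le vJ'(v)/2$. It follows that $v\asymp x^{2/5}+x$, that $gs_*^2\le\theta/2$, and that for large $d$,
$$s_*^2\asymp1-z_*\asymp\theta\asymp\gamma^{-3/10}(q/n)^{2/5}+q/n,\qquad d^{-2/5}\le\theta\le d^{-\varepsilon/3}.\tag{2}$$

**Lemma 1.** *With high probability, the eigenvalues $a_k$ of $A$ satisfy the following.*

(a) $a_1=1+o(\theta)$, $\ \sum_ky_k=(1+o(1))\,q/(2g)$ *and* $\sum_ky_k^2=(1+o(1))\,qs_*^2$.

(b) $\#\{k:a_k>1-u\}\le Cdu^{3/2}$ *for all* $u\ge\theta$.

(c) *For a given sequence with $\theta\le\eta\to0$, both $d^{-1}\sum_k(1+\eta-a_k)^{-1}$ and $d^{-1}\sum_{a_k\le1-\eta}(1-a_k)^{-1}$ equal $g+o(1)$.*

*Proof.* Apply B.1 with counting error $d^{\varepsilon/4}$. It gives $|a_1-1|\le Cd^{-1/2}=o(\theta)$. Under the substitution $\lambda=1+\gamma+\sqrt\gamma\,\zeta$, we have $\lambda/\lambda_+-t=(\sqrt\gamma/\lambda_+)(\zeta-2+v)$. Also $\lambda=(1+O(\theta))\lambda_+$ on the part of the support where this is positive. Integrating the counting function gives
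$$\sum_ky_k=(1+o(1))\frac{d\sqrt\gamma\,J'(v)}{2\lambda_+^2}+O(d^{\varepsilon/4}\theta),\qquad\sum_ky_k^2=(1+o(1))\frac{d\gamma J(v)}{\lambda_+^3}+O(d^{\varepsilon/4}\theta^2).$$
This is (a), since $J'(v)=x$ and $q\ge d^\varepsilon$.

For $u\le1/2$, the Marchenko–Pastur mass above $\lambda_+(1-u)$ is at most $C\lambda_+^{-1}(u\lambda_+/\sqrt\gamma)^{3/2}\le Cu^{3/2}$. The counting error is below $d\theta^{3/2}$. This gives (b), which is trivial for $u>1/2$.

For (c), pass to a subsequence along which $\gamma\to\gamma_0\in[\varepsilon,\infty]$. The empirical law of the $a_k$ converges to a rescaled Marchenko–Pastur law, or to a point mass at zero if $\gamma_0=\infty$. The integral of $(1-a)^{-1}$ under the limit is $1+\gamma_0^{-1/2}$. By (b) and a dyadic decomposition, the terms with $a_k>1-u$ contribute $O(\sqrt u)$ to either average for fixed $u>0$. Letting $u\to0$ finishes the proof. ∎

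With high probability, $\|\hat\Sigma^{\rm diag}-I\|\le C\sqrt{n^{-1}\log d}$. Hence, for every symmetric $S$,
$$\lambda_{\max}(\hat\Sigma-\hat\Sigma^{\rm diag}-\lambda_+S)=\lambda_+\lambda_{\max}(A-S)-1+O\big(\sqrt{n^{-1}\log d}\big).\tag{3}$$
By B.1, $1-\lambda_d\le\lambda_+-1-c\lambda_+$. The left side of (3) therefore equals the operator norm whenever $\|S\|=o(1)$. In particular,
$$r_0=\lambda_+-1+O\big(\sqrt{\gamma n^{-1}\log d}\big).\tag{4}$$
By (2), both error terms are $o(\lambda_+\theta)$. It thus remains to compare $\lambda_{\max}(A-S)$ with $z_*$.

From now on, we condition on eigenvalues satisfying Lemma 1. We may write $A=U\operatorname{diag}(a_k)U^\top$, where $U$ is Haar distributed on $SO(d)$ with columns $u_k$. We pad $y$ with zeros when needed, and we write $s(B)=\|B\|_2/\sqrt d$.

**Lemma 2.** *Let $w\succeq0$ be diagonal with trace one and rank $\ell=o(d)$, and let $Y=UwU^\top$. Uniformly over fixed symmetric $B$ and $u>0$, with probability at least $1-e^{-u}$,*
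$$\langle Y-I/d,B\rangle\le(2+o(1))\frac{\|w\|_2\|B\|_2\sqrt u}{d}+\frac{C\|w\|\|B\|u}{d}.$$

*Proof.* Replacing $B$ by its traceless part leaves the left side unchanged, does not increase $\|B\|_2$, and at most doubles $\|B\|$. So assume $\operatorname{tr}B=0$. Restrict $w$ to its support, let $V$ hold the corresponding columns of $U$, and let $\Gamma=VR$ be as in B.3.

For diagonal $w'$, the matrix $\mathbb ERw'R^\top$ is diagonal with entries $(d-k+1)w_k'+\sum_{l>k}w_l'$. This linear map is $d$ times the identity plus a map whose absolute row and column sums are at most $2\ell$. We can therefore solve $\mathbb ERw'R^\top=w$ with $\|w'\|_2\le(1+o(1))\|w\|_2/d$ and $\|w'\|\le2\|w\|/d$.

Now $\langle Y,B\rangle$ is the conditional expectation, given $V$, of the centred Gaussian quadratic form $\langle\Gamma w'\Gamma^\top,B\rangle$. By Jensen's inequality and Boucheron et al. (2013, Example 2.12),
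$$\log\mathbb Ee^{\lambda\langle Y,B\rangle}\le\frac{\lambda^2\|w'\|_2^2\|B\|_2^2}{1-2\lambda\|w'\|\|B\|}$$
for $\lambda>0$ such that the denominator is positive. Chernoff's bound gives the claim. ∎

### A.2 The lower bound in Theorem 1

Write a minimizer in Definition 1 as $\lambda_+S$. Then $\|S\|\le2r_0/\lambda_+\le2+o(1)$. Rounding its entries towards zero to multiples of $d^{-3}$ changes it by at most $d^{-2}=o(\theta)$ in norm. Let $\mathcal F$ be the set of $S\in\mathcal S_\kappa$ with $\|S\|\le3$ and entries in $d^{-3}\mathbb Z$, so that $\log|\mathcal F|\le Cqd$. We show that with high probability,
$$\lambda_{\max}(A-S)\ge z_*-o(\theta)\quad\text{for all }S\in\mathcal F.\tag{5}$$
By (3) and (4), this gives $r_0-r_\kappa\le(1+o(1))\sqrt\gamma\,\Psi(x)$.

Take $w=y/\operatorname{tr}y$ and $Y=UwU^\top$. By Lemma 1, $w$ has rank $o(d)$, and
$$\|w\|\le C\theta/q,\qquad\|w\|_2^2=(4+o(1))g^2s_*^2/q,\qquad\langle Y,A\rangle=t+2gs_*^2+o(\theta).$$
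Consider a fixed family of at most $\exp(uqd/4)$ symmetric matrices, where $u=O(1)$. By Lemma 2 and a union bound, with high probability all of its members satisfy
$$\langle Y-I/d,B\rangle\le(2\sqrt u+o(1))\,gs_*s(B)+C(u+o(1))\,\theta\|B\|.\tag{6}$$

In proving (5), we may suppose that $z=\max\{t,\lambda_{\max}(A-S)\}$ is at most one. Then $H=zI-A+S$ satisfies $0\preceq H\preceq5I$, and
$$\langle Y,H\rangle=z-t-2gs_*^2+\langle Y,S\rangle+o(\theta),\qquad\|(zI-A)Y^{1/2}\|_2\le2\theta.\tag{7}$$
All error terms below are uniform in $S$.

*Step 1: a preliminary bound on $s(S)$.* The function $U\mapsto\|SY^{1/2}\|_2$ has mean square $s(S)^2$ and Lipschitz constant $3\|w\|^{1/2}$. By B.2, with high probability,
$$\big|\|SY^{1/2}\|_2-s(S)\big|\le C\sqrt\theta\quad\text{for all }S\in\mathcal F.\tag{8}$$
By (6) and (7), $\|HY^{1/2}\|_2^2\le5\langle Y,H\rangle\le C\theta+C\sqrt\theta\,s(S)$. Also $\|SY^{1/2}\|_2\le\|HY^{1/2}\|_2+2\theta$. Combining these with (8) gives $s(S)^2\le C_0\theta$ for a constant $C_0$. We may thus restrict attention to the fixed family $\mathcal F'=\{S\in\mathcal F:s(S)^2\le C_0\theta\}$.

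*Step 2: the large eigenvalues of $S$ have few possible configurations.* Given $S\in\mathcal F'$, round the entries above the diagonal independently and without bias to adjacent multiples of $b_0=\theta^{1/4}\kappa^{-1/2}$. Call the resulting symmetric matrix $\tilde S$. Each row has total variance at most $\kappa b_0^2$. By B.5 and the Cauchy–Schwarz inequality,
$$\mathbb E\|\tilde S-S\|\le C\theta^{1/4}\log d,\qquad\mathbb E\sum_{i,j}|\tilde S_{ij}|/b_0\le\sqrt{\kappa d}\,\|S\|_2/b_0\le C\theta^{1/4}\kappa d.$$
Some realization satisfies both bounds with larger constants. There are at most $(2d^2+1)^k$ integer matrices whose absolute entries sum to at most $k$. Hence $\mathcal F'$ can be partitioned into $e^{o(qd)}$ cells of operator norm diameter at most $\omega=\theta^{1/5}$.

Fix a representative $S'$ in each cell. Let $P$ project onto its eigenvectors with eigenvalues of magnitude above $\sqrt\omega$. For $S$ in the cell, put $S_1=PS'$ and $S_0=S-S_1$. Since $PS_0=P(S-S')$ and $\operatorname{tr}S_0=-\operatorname{tr}S_1$, we have
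$$\begin{gathered}\|S_0\|\le2\sqrt\omega,\qquad s(S_0)+s(S_1)\le C\sqrt\theta,\\ \operatorname{rank}P+|\operatorname{tr}S_0|\le C\theta d/\omega,\qquad s(PS_0)^2\le C\omega\theta.\end{gathered}\tag{9}$$

*Step 3: the linear term.* The number of possible supports is at most
$$(ed/\kappa)^{\kappa d/2}=\exp\{(1+o(1))qd/4\}.$$
Among the members of a cell with a given support, choose a maximal subset that is $\sqrt\theta/\log d$-separated in the norm $s(\cdot)$. By volume comparison, it has at most $(C\log d)^{\kappa d/2}=e^{o(qd)}$ elements. Let $S''$ be the element nearest to $S$, and write
$$S=S_1+(S''-S_1)+(S-S'').$$
Apply (6) to the three terms with $u=o(1)$, $u=1+o(1)$ and $u=O(1)$, respectively. The last two terms have operator norm $o(1)$, and $s(S-S'')=o(\sqrt\theta)$. As $\operatorname{tr}S=0$, we obtain
$$\langle Y,S\rangle\le2gs_*s(S_0)+o(\theta).\tag{10}$$

*Step 4: the quadratic term.* Put
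$$G=\{(1+1/\log d)I-A\}^{-1},\qquad K=GS_0Y^{1/2},\qquad Q=\|G^{1/2}S_0Y^{1/2}\|_2^2.$$
Here $0\prec G\preceq(2\log d)I$. We claim that with high probability, for all $S\in\mathcal F'$,
$$Q=gs(S_0)^2+o(\theta),\qquad\|PK\|_2^2=o(\theta).\tag{11}$$
As functions of $U$, both $\sqrt Q$ and $\|PK\|_2$ have Lipschitz constant at most $C\|S_0\|\|w\|^{1/2}\log d=o(\sqrt{\theta/q})$. By B.2, it suffices to verify (11) in expectation.

For $k\ne l$,
$$\mathbb E(u_k^\top S_0u_l)^2=\frac{d\operatorname{tr}S_0^2-(\operatorname{tr}S_0)^2}{(d-1)d(d+2)},\qquad\mathbb E(u_l^\top S_0u_l)^2=\frac{2\operatorname{tr}S_0^2+(\operatorname{tr}S_0)^2}{d(d+2)}.$$
Lemma 1(c) and (9) then give $\mathbb EQ=gs(S_0)^2+o(\theta)$.

Next, $\|PK\|_2^2=\sum_lw_l|PGS_0u_l|^2$. Condition on $u_l$ and put $e=S_0u_l$. Since $u_l$ is an eigenvector of $G$, we can write $Ge=c_1e+c_2u_l+e'$, where $e'$ is orthogonal to $e$ and $u_l$, and
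$$|c_1|\le\|G\|,\qquad|c_2|\le\|G\||e|,\qquad|e'|\le\|G\||e|.$$
The conditional law of $e'$ is invariant under the rotations fixing $e$ and $u_l$. Also $\mathbb E|S_0u_l|^2|Pu_l|^2\le3s(S_0)^2\operatorname{rank}(P)/d$. Therefore
$$\mathbb E\|PK\|_2^2\le C\log^2d\,\{s(PS_0)^2+s(S_0)^2\operatorname{rank}(P)/d\}\le C(\omega\theta+\theta^2/\omega)\log^2d=o(\theta).$$
This proves (11).

*Step 5: conclusion.* We have $\|K\|_2^2\le\|G\|Q\le C\theta\log d$. By (7), (11), and (8) applied to $S'$,
$$\langle K,HY^{1/2}\rangle=Q+\langle K,(zI-A)Y^{1/2}\rangle+\langle PK,S'Y^{1/2}\rangle=Q+o(\theta).$$
Since $zI-A\preceq G^{-1}$,
$$\langle K,HK\rangle\le Q+\|S_0\|\|K\|_2^2+3\|PK\|_2^2=Q+o(\theta).$$
Finally, $H\succeq0$ gives
$$0\le\langle Y^{1/2}-K,H(Y^{1/2}-K)\rangle\le\langle Y,H\rangle-Q+o(\theta).$$
By (7), (10) and (11), the right side is at most $z-z_*-g\{s(S_0)-s_*\}^2+o(\theta)$. Hence $z\ge z_*-o(\theta)>t$, so $z=\lambda_{\max}(A-S)$ and (5) follows. ∎

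### A.3 Proof of Proposition 1 and the upper bound in Theorem 1

Constants written $C_\alpha$ may depend on $\alpha$. Put $\eta=d^{-\alpha/2}$ and $D=\kappa d^\alpha$, and now define
$$T=\operatorname{diag}\big(\{\alpha\theta+(t-a_k)_+\}^{-1/2}\big)_{k\le h},\qquad G=\sum_{k>h}\frac{u_ku_k^\top}{1-a_k}.$$
We have $T_{kk}^{-2}\ge\alpha\max(\theta,1-a_k)$. Lemma 1 and a dyadic summation give
$$\begin{gathered}h\le Cd\eta^{3/2},\qquad\|T\|^2\le\frac1{\alpha\theta},\qquad\|T\|_2^2\le C_\alpha d\eta^{1/2},\\ \|TyT\|\le2/\alpha,\qquad\|G\|\le1/\eta,\qquad\operatorname{tr}G=(g+o(1))d.\end{gathered}$$
We will show that with high probability,
$$\|T(V^\top SV-y)T\|=o(1),\qquad\|S\|=O(s_*\log^2d),\qquad\|G^{1/2}SV\|^2\le(1+C\alpha)gs_*^2.\tag{12}$$

*Step 1: the bounds (12) suffice.* Put $z=t+\alpha\theta+(1+\alpha)\|G^{1/2}SV\|^2$ and $H=zI-A+S$. The first bound gives $V^\top SV\succeq y-T^{-2}$. Since $a_k-y_k+T_{kk}^{-2}=t+\alpha\theta$,
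$$V^\top HV\succeq(1+\alpha)\|G^{1/2}SV\|^2I.$$
On the orthogonal complement of the range of $V$, we have $I-A\succeq\eta I$, while $\theta+\|S\|=o(\eta)$. The compression of $H$ to that space therefore dominates $(1-o(1))(I-A)$. The off-diagonal block of $H$ is that of $S$, so the Schur complement criterion gives $H\succeq0$. Thus any symmetric $S$ satisfying (12) has
$$\lambda_{\max}(A-S)\le z_*+C\alpha\theta.\tag{13}$$
With (2) to (4), this is the inequality in Proposition 1. Letting $\alpha\to0$ and using Section A.2 gives Theorem 1.

*Step 2: parameters and sparsity.* Gaussian tail estimates give $\tau^2\sim2\log(d/D)$, $m\asymp D/(d\tau)$ and $m'\sim D/d$. Hence $p\asymp\tau d^{-\alpha}<1$. Integration by parts gives $m'=\mathbb EZf(Z)\ge\tau m$. By Lemma 1(a),
$$\kappa b^2\le\frac{\|y\|_2^2}{(1-\alpha)^2\kappa\tau^2}\le(1+C\alpha)s_*^2,\qquad bp\sqrt D\le Cs_*\eta\sqrt{\log d}.\tag{14}$$

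By B.3, $\Gamma$ is a standard Gaussian matrix. Let $F$ and $F'$ have zero diagonal and off-diagonal entries $f(Z_{ij})$ and $f'(Z_{ij})\in\{0,1\}$. Put $\Xi=\Gamma T/\sqrt d$, with rows $\Xi_i$. Let $\mathcal E$ be the event on which:

- every row satisfies $\sum_j|F_{ij}|\le(1+\alpha/2)dm$ and $\sum_jF'_{ij}\le2D$;
- every submatrix $\Gamma_{\mathcal I}$ with at most $2D$ rows satisfies $\|\Gamma_{\mathcal I}y\|\le2\|y\|_2$;
- $\|\Xi\|\le C_\alpha\theta^{-1/2}$ and $\max_i|\Xi_i|\le C_\alpha\eta^{1/4}\log d$.

We check that $\mathbb P(\mathcal E^c)$ decays faster than any power of $d$. Note that $\|y\|/\|y\|_2\le C\sqrt{\theta/q}\le d^{-\varepsilon/2}$.

Given $\xi_i$, the $Z_{ij}$ with $j\ne i$ are iid centred normal with standard deviation $|y\xi_i|/\|y\|_2$. By Gaussian concentration, this is $1+O(d^{-\varepsilon/4})$ except with probability $2\exp(-cd^{\varepsilon/2})$. Such a normal density is $1+o(1)$ times the standard one on $[-\log d,\log d]$, and it has mass at most $e^{-c\log^2d}$ elsewhere. Outside the exceptional event, therefore,
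$$\mathbb E(|F_{ij}|\mid\xi_i)=(1+o(1))m,\qquad\mathbb E(F'_{ij}\mid\xi_i)=(1+o(1))m'.\tag{15}$$
Bernstein's inequality gives the first item.

For the second item, B.4, Gaussian concentration and a union bound give $\|\Gamma_{\mathcal I}y\|\le\|y\|_2+C\|y\|\sqrt{D\log d}$ for all $\mathcal I$. The last term is $O(\sqrt{\theta d^\alpha})\|y\|_2=o(\|y\|_2)$. The third item follows from $\|\Gamma\|\le3\sqrt d$ and $|T\xi_i|\le\|T\|_2+\|T\|\log d$, which again hold by Gaussian concentration.

On $\mathcal E$, the conditional expected number of non-zero entries in any row of $S$ is at most $(1-\alpha/2)\kappa$. By Chernoff's bound, $S\in\mathcal S_{\kappa-1}$ with high probability.

*Step 3: the conditional mean.* Given $U$ and $R$, the mean of $S$ is $\bar S=bpF$. Gaussian integration by parts in $\xi_2$ gives
$$\mathbb E\,F_{12}\,\xi_{1k}\xi_{2l}=\frac{y_l}{\|y\|_2}\,\mathbb E\,F'_{12}\,\xi_{1k}\xi_{1l}.$$
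This vanishes for $k\ne l$ by symmetry. For $k=l$, it equals $(1+o(1))m'y_k/\|y\|_2$ uniformly in $k$, by (15). Consequently,
$$\|\mathbb E\,\Xi^\top\bar S\,\Xi-TyT\|=o(1).\tag{16}$$

We bound the fluctuations by Pisier's inequality in B.4. Let $\tilde\Gamma$ be an independent copy of $\Gamma$ with rows $\tilde\xi_i$, and put $\tilde\Xi=\tilde\Gamma T/\sqrt d$. The derivative of $F$ in the direction $\tilde\Gamma$ is $W+W^\top$, where $W_{ij}=F'_{ij}\,\tilde\xi_i^\top y\,\xi_j/\|y\|_2$. The derivative of $\Xi^\top F\Xi$ is $\Xi^\top W\Xi+\tilde\Xi^\top F\Xi$ plus its transpose.

Given $\Gamma\in\mathcal E$, the rows of $W$ are independent centred Gaussian vectors. By the first two items, row $i$ has covariance at most $4\operatorname{diag}(F'_{i1},\ldots,F'_{id})$. Adding an independent centred Gaussian matrix therefore turns $W$ into a matrix with independent entries of variance $4F'_{ij}$. By Jensen's inequality, this can only increase the expectation of a seminorm. Writing $\tilde{\mathbb E}$ for expectation over $\tilde\Gamma$, B.5 gives
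$$\tilde{\mathbb E}\|W\|\le C\sqrt D\log d,\qquad\tilde{\mathbb E}\|\Xi^\top W\Xi\|\le C_\alpha\sqrt{D/\theta}\,\eta^{1/4}\log^2d.$$
The Chevet–Gordon inequality in B.4 gives, for any $B$ not depending on $\tilde\Gamma$,
$$\tilde{\mathbb E}\|\tilde\Xi^\top B\,\Xi\|\le d^{-1/2}\big(\|T\|\|B\Xi\|_2+\|T\|_2\|B\Xi\|\big)\le C_\alpha\|B\|\,\theta^{-1/2}\eta^{1/4}\log d.\tag{17}$$
The event $\mathcal E^c$ contributes negligibly, because all the second moments involved are bounded by a power of $d$.

Since $\mathbb EF=0$, Pisier's inequality first gives $\mathbb E\|F\|\le C\sqrt D\log d$. We then apply it to $\Xi^\top F\Xi$, using (17) with $B=F$. Multiplying by $bp$ and using (14) and (16), we obtain
$$\mathbb E\|\bar S\|\le Cs_*\eta\log^2d,\qquad\mathbb E\|\Xi^\top\bar S\,\Xi-TyT\|=o(1).\tag{18}$$

*Step 4: the sampling noise.* Condition on $U$ and $R$, with $\Gamma\in\mathcal E$. The entries of $N=S-\bar S$ above the diagonal are independent, centred and bounded by $b$. Their variances sum to at most $\kappa b^2$ in every row. By B.5 and (14),
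$$\mathbb E\|N\|\le Cs_*\log d,\qquad\mathbb E\|\Xi^\top N\Xi\|\le C_\alpha\eta^{1/4}\log^2d=o(1).$$
With (18) and Markov's inequality, this proves the second bound in (12). It also shows that $\|\Xi^\top S\,\Xi-TyT\|=o(1)$ with high probability.

Now $\Xi=VT\cdot(T^{-1}RT/\sqrt d)$. The diagonal of $T$ is nonincreasing, so the entries of the last factor above its diagonal are independent centred normal variables with variance at most $1/d$. They form a matrix of expected norm $O(\sqrt{h/d})=o(1)$. The diagonal entries are uniformly $1+o(1)$ with high probability. This factor is therefore $I+o(1)$ in norm, and the first bound in (12) follows.

For the third bound, (18) gives $\|G^{1/2}\bar SV\|\le\eta^{-1/2}\|\bar S\|=o(s_*)$ with high probability. It remains to treat $\Phi=G^{1/2}NV$. For symmetric $B$, the matrix $\mathbb ENBN$ has diagonal entries $\sum_j\operatorname{Var}(N_{ij})B_{jj}$ and off-diagonal entries $\operatorname{Var}(N_{ij})B_{ij}$. Hence
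$$\|\mathbb ENBN\|\le\kappa b^2\big(\max_j|B_{jj}|+\max_{i\ne j}|B_{ij}|\big).$$
By B.2, with high probability the entries of $G$ are uniformly within $o(1)$ of those of $gI$, and the entries of $VV^\top$ are $O(\eta^{3/2})$. Thus
$$\|\mathbb E\Phi^\top\Phi\|\le(g+o(1))\kappa b^2,\qquad\|\mathbb E\Phi\Phi^\top\|\le C\eta^{1/2}\kappa b^2.$$
Apply B.6 with $b_*=b\sqrt{2/\eta}$, which is smaller than $s_*$ by a power of $d$. With high probability, $\|\Phi\|\le\sqrt{g\kappa}\,b+o(s_*)$. By (14), this completes the proof of (12). ∎

### A.4 Remaining proofs

**Proof of Proposition 2.** Let $\ell=\lceil n^{1/7}q^{6/7}\rceil$, so that $d^\varepsilon\le\ell=o(n)$, and let $Y_\ell=\ell^{-1}\sum_{k\le\ell}u_ku_k^\top$. With high probability,
$$\lambda_\ell\ge\lambda_+-C\sqrt\gamma\,(\ell/n)^{2/3},\qquad\max_{i\ne j}|(Y_\ell)_{ij}|\le\frac Cd\sqrt{\frac{\log d}\ell},\qquad\max_{i,j}|(\hat\Sigma-I)_{ij}|\le C\sqrt{\frac{\log d}n}.$$
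These follow from B.1, Lemma 2 and Bernstein's inequality, respectively. Therefore
$$\|\hat\Sigma-\Pi\|\ge\langle Y_\ell,\hat\Sigma-\Pi\rangle\ge\lambda_\ell-1-C\sqrt{\frac{\log d}n}-\frac{C\kappa\log d}{\sqrt{\ell n}}.$$
Both $(\ell/n)^{2/3}$ and the last term are $O((q/n)^{4/7})$. The claim follows from (4). ∎

**Proof of Theorem 2.** The law of $\hat\Sigma$ is invariant under orthogonal conjugation, so its eigenvectors may be taken to be Haar distributed. Let $V_j$ hold the first $j$ of them.

Consider the positive definite matrices $\Omega$ with diagonal entries $1+d^{-2}$ and off-diagonal entries in $d^{-3}\mathbb Z\cap[-1,1]$. At most $d^{5k}$ of them have exactly $k$ non-zero entries above the diagonal. Hadamard's inequality gives $\det\Omega\le e^{1/d}$. By B.3, $\mathbb E\det(V_j^\top\Omega^{-1}V_j)^{-d/2}\le2$ for every $j\le d$. By Markov's inequality,
$$\det(V_j^\top\Omega^{-1}V_j)^{-d/2}\le d^{6k+4}\tag{19}$$
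holds for all $j$, $k$ and corresponding $\Omega$, except with probability at most $\sum_{k\ge0}2d^{-k-3}\le1/d$.

Let $\Pi\in\mathcal B(r)$ have off-diagonal part $S$, and put $z=r+\max_i\hat\sigma_{ii}$. Then $0\preceq\hat\Sigma\preceq zI+S$, so the entries of $S/z$ lie in $[-1,1]$. Round them towards zero to multiples of $d^{-3}$, which changes the matrix by less than $d^{-2}$ in norm, and add $(1+d^{-2})I$. The result is one of the matrices $\Omega$. It satisfies $\hat\Sigma\preceq z\Omega$ and $k\le\rho(\Pi)d^2/2$.

Let $j$ be the number of eigenvalues exceeding $z$. If $j=0$, there is nothing to prove. Otherwise, put $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_j)$. From $V_j\Lambda V_j^\top\preceq z\Omega$ we get $\Lambda^{1/2}V_j^\top\Omega^{-1}V_j\Lambda^{1/2}\preceq zI$. Taking determinants and using (19),
$$\frac d2\sum_{l\le j}\log(\lambda_l/z)\le\{3\rho(\Pi)d^2+4\}\log d.$$
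Rearranging proves the theorem. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $\kappa=\lceil Cd\Delta^{5/2}/\log d\rceil$ and $C$ large. For the lower bound, (4) gives $r_0-\Delta+\max_i\hat\sigma_{ii}=\lambda_+-(1+o(1))\Delta$. By B.1, at least $cd\Delta^{3/2}$ eigenvalues exceed $\lambda_+-\Delta/2$. Each contributes at least $c\Delta$ to the sum in Theorem 2. For the last claim, apply Proposition 2 with $\kappa=\lfloor cd\Delta^{7/4}/\log d\rfloor$ and $c$ small. Both choices of $\kappa$ satisfy (1) for some $\varepsilon>0$. ∎

**Proof of Theorem 3.** Part i holds because $\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le C\sqrt{n^{-1}\log d}=o(\delta)$ with high probability.

For part ii, note that (1) holds for some $\varepsilon$. Put $E=\delta M$. By (2), $\|E\|=\kappa\delta\le s_*d^{-c_0}$ for some $c_0>0$. We may write $\hat\Sigma=\lambda_+\tilde A$, where $A$ is as in Section A.1 and
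$$\tilde A=\Sigma^{1/2}A\Sigma^{1/2}=A+\tfrac12(EA+AE)+o(\theta)$$
in operator norm. Since $\sigma_{ii}=1$ and $\|\tilde A-A\|=o(1)$, equation (3) remains valid with $\tilde A$ in place of $A$. Its left side still equals the operator norm when $\|S\|=o(1)$.

First, construct $S\in\mathcal S_{\kappa-1}$ from $A$ as in Section 2.2, with $\alpha<c_0$. We check that $S-E$ also satisfies (12). The last two bounds hold because $\eta^{-1/2}\|E\|=o(s_*)$. For the first, $\operatorname{tr}E=0$ gives $\mathbb E\,\Xi^\top E\,\Xi=0$. Pisier's inequality and (17) then give $\mathbb E\|\Xi^\top E\,\Xi\|=o(1)$, and we pass from $\Xi$ to $VT$ as before.

By (13), $A\preceq zI+S-E$ with $z=z_*+C\alpha\theta$. Conjugating by $\Sigma^{1/2}$ turns the right side into $zI+S+(z-1)E+O(\|E\|\|S-E\|)$. Hence
$$\lambda_{\max}(\tilde A-S)\le z_*+C\alpha\theta+o(\theta).\tag{20}$$

Next, suppose that $\mathcal B(r)$ contains $\hat\Sigma^{\rm diag}+\lambda_+S^\circ$ with $S^\circ$ supported on the graph. If $r\ge r_0$, the ball contains $\hat\Sigma^{\rm diag}$ and we are done. Otherwise $\|S^\circ\|\le2+o(1)$, and after rounding we may take $S^\circ\in\mathcal F$.

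Let $Y$ be as in Section A.2. Lemma 2 gives $\mathbb EY_{ij}^2\le C\|w\|_2^2/d^2$ for $i\ne j$. The sum of $Y_{ij}^2$ over the edges of the graph thus has mean at most $C\theta/(d\log d)$. By the Markov and Cauchy–Schwarz inequalities, with high probability,
$$|\langle Y,B\rangle|\le o(\sqrt\theta)\,s(B)\quad\text{for every }B\text{ supported on the graph.}$$
In particular, $\langle Y,\tilde A-A\rangle=\langle Y,E\rangle+o(\theta)=o(\theta)$. Also $\|\tilde A-A\|=o(\sqrt\theta)$. Step 1 of Section A.2 therefore applies to $\tilde A$, and it gives $s(S^\circ)\le C\sqrt\theta$ unless $\lambda_{\max}(\tilde A-S^\circ)>1$. When $s(S^\circ)\le C\sqrt\theta$,
$$\lambda_{\max}(\tilde A-S^\circ)\ge\langle Y,\tilde A-S^\circ\rangle=z_*+gs_*^2+o(\theta).$$
The same lower bound holds when $\lambda_{\max}(\tilde A-S^\circ)>1$, because $z_*+gs_*^2\le1$.

For $\alpha$ small enough, this lower bound exceeds (20) by at least $c\theta$. By (3), the matrix $\hat\Sigma^{\rm diag}+\lambda_+S$ lies in $\mathcal B(r)$. ∎

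## Appendix B Concentration Results

**B.1 Wishart eigenvalues.** Away from zero, the Marchenko–Pastur law $\mu_\gamma$ is the image of $\lambda^{-1}\mu_{\rm sc}(d\zeta)$ under $\lambda=1+\gamma+\sqrt\gamma\,\zeta$. Including any atom at zero, $\int(1-\lambda/\lambda_+)^{-1}\mu_\gamma(d\lambda)=1+\gamma^{-1/2}$.

Let the data be standard Gaussian, with $\log n\asymp\log d$ and $\gamma\ge\varepsilon$. Eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10) implies that for each fixed $c>0$, with high probability,
$$|\lambda_1-\lambda_+|\le\sqrt{\gamma/n},\qquad\sup_{\lambda\ge\lambda_+/2}\big|\#\{k:\lambda_k>\lambda\}-d\,\mu_\gamma(\lambda,\infty)\big|\le d^c.$$
Also $\lambda_d\ge(1-\sqrt\gamma)_+^2-o(1)$ with high probability (Davidson and Szarek, 2001).

**B.2 Haar measure** (Meckes, 2019, Theorem 5.17). If $\phi$ is $L$-Lipschitz on $SO(d)$ in the Hilbert–Schmidt metric, then $\mathbb P(|\phi-\mathbb E\phi|>CL\sqrt{u/d})\le2e^{-u}$. For $\phi\ge0$ and $u\ge1$, the mean may be replaced by $(\mathbb E\phi^2)^{1/2}$. In particular, $e^{O(qd)}$ such functions simultaneously deviate by $O(L\sqrt q)$ with high probability.

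**B.3 Uniform frames.** Let $V$ be uniformly distributed on the $d\times h$ matrices with orthonormal columns. If $R$ is independent of $V$ and distributed as in Section 2.2, then $VR$ is a standard Gaussian matrix. This is the Bartlett decomposition (Muirhead, 1982). For positive definite $\Omega$,
$$\mathbb E\det(V^\top\Omega^{-1}V)^{-d/2}=(\det\Omega)^{h/2},$$
which is the normalization of the matrix angular central Gaussian density (Chikuse, 1990).

**B.4 Gaussian matrices.** Let $\Gamma$ and $\tilde\Gamma$ be independent standard Gaussian matrices. Let $\phi$ be a locally Lipschitz matrix-valued function whose derivative has polynomial growth. Then (Pisier, 1986)
$$\mathbb E\|\phi(\Gamma)-\mathbb E\phi(\Gamma)\|\le\frac\pi2\,\mathbb E\|\phi'(\Gamma)[\tilde\Gamma]\|.$$
For fixed $B_1$ and $B_2$, the Chevet–Gordon inequality (Gordon, 1985) states that $\mathbb E\|B_1\Gamma B_2\|\le\|B_1\|\|B_2\|_2+\|B_1\|_2\|B_2\|$.

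**B.5 Independent entries.** Let $N$ be a $d\times d$ matrix with independent centred entries, all Gaussian or all bounded by $\varsigma$. Suppose that the variances sum to at most $\varsigma^2$ in each row and column. For a fixed matrix $\Xi$ with $d$ rows $\Xi_i$ and at most $d$ columns,
$$\mathbb E\|\Xi^\top N\Xi\|\le C\varsigma\,\|\Xi\|\max_i|\Xi_i|\,\log d.$$
This is the matrix Bernstein or matrix Gaussian series inequality (Tropp, 2015) applied to $\sum_{i,j}N_{ij}\Xi_i\Xi_j^\top$, whose variance parameter is at most $\varsigma^2\|\Xi\|^2\max_i|\Xi_i|^2$. A symmetric matrix is handled by splitting it into triangular halves.

**B.6 A sharp norm bound** (Brailovskaya and van Handel, 2024, Section 2.3.2). Let $\Phi$ be a sum of independent centred matrices with both dimensions at most $d$. Suppose that each summand has norm at most $b_*$ and that $\mathbb E\langle\Phi,B\rangle^2\le b_*^2\|B\|_2^2$ for all $B$. Put $\varsigma=\|\mathbb E\Phi^\top\Phi\|^{1/2}+\|\mathbb E\Phi\Phi^\top\|^{1/2}$. Then, with probability at least $1-C/d$,
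$$\|\Phi\|\le\varsigma+C\big(b_*^{1/2}\varsigma^{1/2}+b_*^{1/3}\varsigma^{2/3}+b_*\big)\log d.$$
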